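# A Short Proof of n-Step Quadratic Convergence for the Fletcher–Reeves Reset Method with Inaccurate Line Searches

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kawamura and Volz proved that the Fletcher–Reeves method, reset every $q\ge n$ steps and run with an inexact line search of increasing accuracy, converges $n$-step quadratically. Their theorem concerns three times continuously differentiable functions whose Hessian lies between two positive multiples of the identity. A short, self-contained proof is given here. It writes the search direction as a sum of gradients inverted in the unit sphere, which reduces the analysis to one scalar recurrence. The estimate is obtained for every cycle, with an explicit constant.

## I. Introduction

The rate of convergence of conjugate gradient methods on nonquadratic functions has been studied since the work of Daniel [3] and Polyak [11]. Cohen [2] established $n$-step quadratic convergence of reset methods with exact line searches. Inexact searches were admitted by Klessig and Polak [8] for the Polak–Ribière method, and by Kawamura and Volz [7] for the method of Fletcher and Reeves [5]. McCormick and Ritter [10] later gave alternative convergence proofs, while Lenard [9], Stoer [12], and Baptist and Stoer [1] found general sufficient conditions for the $n$-step quadratic rate and verified them for particular methods. This paper gives a short, direct proof of the main result of Kawamura and Volz [7, Theorem 3.1].

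Throughout, $f:E_n\to E_1$ is twice continuously differentiable, with gradient $g$ and Hessian $Q$, and

$$\mu\|y\|^2\le\langle y,Q(x)y\rangle\le\lambda\|y\|^2\qquad\text{for all }x,y\in E_n, \tag{1.1}$$

where $0<\mu\le\lambda$. We write $\kappa=\lambda/\mu$ and denote the unique minimizer of $f$ by $z$. Fix an integer $q\ge n$ and let $I_q=\{0,q,2q,\dots\}$. With $x_0$ arbitrary, $g_i=g(x_i)$, and $p_0=-g_0$, the method is

$$x_{i+1}=x_i+\alpha_ip_i,\qquad p_{i+1}=-g_{i+1}+\beta_ip_i, \tag{1.2}$$

$$\beta_i=\begin{cases}0,& i+1\in I_q,\\ \|g_{i+1}\|^2/\|g_i\|^2,& i+1\notin I_q.\end{cases} \tag{1.3}$$

If some $g_i$ vanishes, the method stops and we put $x_k=z$ for all $k\ge i$.

Like [2], [3], and [7], we compare the method with one applied to a quadratic model. In [7] the comparison follows gradients, directions, and steps simultaneously. It takes six preliminary bounds and eight linked estimates, one of which is expanded into fourteen terms. Here only the gradients are compared. The step sizes are removed by a projection, and the directions are expressed through the gradients. The expression is well known in the quadratic case (see [6] and [4, eq. (2.8)]). The contribution of this paper is to combine it with the classical distance formula for inversion, so that the central estimate, (3.11) below, takes one line.

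Section II describes the line search and proves convergence. Section III proves the quadratic rate for a three times continuously differentiable $f$ and a shrinking search tolerance. No result from the references is assumed.

## II. The Line Search and Convergence of the Reset Method

Fix $0<c<1/\lambda$ and let $\delta_i=c\langle-g_i,p_i\rangle/\|p_i\|^2$. Given a tolerance $0<\Theta_i<1$, the search of [7] accepts a step $\alpha_i$ when

$$\alpha_i\ge\delta_i, \tag{2.1}$$

$$f(x_{i+1})\le f(x_i+\delta_ip_i), \tag{2.2}$$

$$|\langle g_{i+1},p_i\rangle|\le\Theta_i\|g_i\|^2. \tag{2.3}$$

The last test is written in the two-sided form specified in [7, eq. (2.7)].¹

These rules are well defined as long as $g_i\ne0$. Indeed, $\langle-g_i,p_i\rangle$ equals $\|g_i\|^2$ for $i\in I_q$, and otherwise is at least $(1-\Theta_{i-1})\|g_i\|^2>0$ by (1.2), (1.3), and (2.3). In particular, $p_i\neq0$. By (1.1), the exact minimizing step is at least $\langle-g_i,p_i\rangle/(\lambda\|p_i\|^2)>\delta_i$. It therefore passes all three tests strictly, and so do all steps near it.

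*Lemma 2.1:* For $0\le j\le k$,

$$\|g_k\|\le\sqrt\kappa\,\|g_j\|,\qquad \|x_k-z\|\le\sqrt\kappa\,\|x_j-z\|, \tag{2.4}$$

$$\|g_k\|\le\lambda\|x_j-z\|,\qquad \mu\|x_k-z\|\le\|g_j\|.\qquad\square \tag{2.5}$$

*Proof:* Taylor's theorem and (1.1) give

$$\tfrac12\mu\|s\|^2\le f(x+s)-f(x)-\langle g(x),s\rangle\le\tfrac12\lambda\|s\|^2. \tag{2.6}$$

Let $\Delta_i=2(f(x_i)-f(z))$. By (2.2), (2.6), and $c\lambda<1$,

$$\Delta_{i+1}\le\Delta_i+2\delta_i\langle g_i,p_i\rangle+\lambda\delta_i^2\|p_i\|^2\le\Delta_i-c\,\frac{\langle g_i,p_i\rangle^2}{\|p_i\|^2}. \tag{2.7}$$

Thus $\Delta_k\le\Delta_j$. We also have

$$\mu\|x_i-z\|^2\le\Delta_i\le\lambda\|x_i-z\|^2,\qquad \|g_i\|^2/\lambda\le\Delta_i\le\|g_i\|^2/\mu. \tag{2.8}$$

The first pair is (2.6) at $x=z$. The second follows on minimizing over $s$ the two bounds that (2.6) gives for $f(x_i+s)$. Combining either lower bound for $\Delta_k$ with either upper bound for $\Delta_j$ yields the four assertions. Q.E.D.

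The reset steps alone now give convergence.

*Theorem 2.1—(Linear Convergence):* Under (1.1)–(1.3) and (2.1)–(2.3),

$$\|x_i-z\|^2\le\kappa\,(1-c\mu)^{i/q}\,\|x_0-z\|^2,\qquad i=0,1,2,\dots.\qquad\square$$

*Proof:* For $j\in I_q$ we have $p_j=-g_j$, so (2.7) and (2.8) give $\Delta_{j+1}\le(1-c\mu)\Delta_j$. At least $i/q$ of the first $i$ steps are of this kind, and the others do not increase $\Delta$. Now apply (2.8). Q.E.D.

## III. n-Step Quadratic Convergence of the Reset Method

As in [7, Sec. III], suppose from now on that $f$ is three times continuously differentiable and that

$$0<\Theta_i<\min\{1,\|p_i\|\}. \tag{3.1}$$

Let $A=Q(z)$ and $\rho(x)=g(x)-A(x-z)$. There is a constant $L$, depending only on $f$, such that

$$\|\rho(x)\|\le L\|x-z\|^2\qquad\text{for all }x\in E_n. \tag{3.2}$$

For $\|x-z\|\le1$ this is Taylor's theorem. For $\|x-z\|>1$ it follows from $\|\rho(x)\|\le2\lambda\|x-z\|$.

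*Definition:* For $u\ne0$, let

$$u^*=\frac{u}{\|u\|^2},\qquad P(u)y=y-\frac{\langle y,u\rangle}{\langle u,Au\rangle}\,Au. \tag{3.3}$$

The map $u\mapsto u^*$ is inversion in the unit sphere. Squaring both sides verifies its distance formula,

$$\|u^*-w^*\|=\frac{\|u-w\|}{\|u\|\,\|w\|}. \tag{3.4}$$

For a quadratic with Hessian $A$, the projection $P(u)$ takes the gradient before an exact search along $u$ to the gradient after it. It is unchanged when $u$ is multiplied by a nonzero scalar, and $P(u)Au=0$.

We use two facts of linear algebra.

*Lemma 3.1:* Every product of matrices of the form $P(u)$ has norm at most $\sqrt\kappa$. Moreover, for $u,w\ne0$,

$$\|P(u)-P(w)\|\le\kappa\,\frac{\|u-w\|}{\|w\|}.\qquad\square \tag{3.5}$$

*Proof:* Put $a=A^{1/2}u$ and $b=A^{1/2}w$. Then $P(u)=A^{1/2}\Pi_aA^{-1/2}$, where $\Pi_a=I-aa^T/\|a\|^2$ is an orthogonal projection. In a product the inner powers of $A$ cancel, which proves the first assertion.

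Let $\phi\in[0,\pi]$ be the angle between $a$ and $b$. The symmetric matrix $\Pi_a-\Pi_b$ has rank at most two and trace zero, and its square has trace $2\sin^2\phi$. Its norm is therefore $\sin\phi$. Since $\|b\|\sin\phi$ is the distance from $b$ to the line spanned by $a$,

$$\|P(u)-P(w)\|\le\sqrt\kappa\,\sin\phi\le\sqrt\kappa\,\frac{\|a-b\|}{\|b\|}\le\kappa\,\frac{\|u-w\|}{\|w\|}.$$

Q.E.D.

The second fact is the finite termination theorem of Hestenes and Stiefel [6], stated in terms of gradients. Its proof is included for completeness.

*Lemma 3.2:* Given $y_0\ne0$, define, for as long as $y_k\ne0$,

$$w_k=\sum_{j=0}^k y_j^*,\qquad y_{k+1}=P(w_k)y_k. \tag{3.6}$$

Then $\langle y_k,w_k\rangle=1$ at each such step, so that $w_k\ne0$, and $y_m=0$ for some $m\le n$. $\square$

*Proof:* Suppose that $y_0,\dots,y_k$ are nonzero and mutually orthogonal. For $j,l\le k$, the product $\langle y_j,w_l\rangle$ is then $1$ if $j\le l$ and $0$ otherwise. Hence

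$$y_l-y_{l+1}=Aw_l/\langle w_l,Aw_l\rangle,\qquad l\le k.$$

For $l<k$, taking the inner product with $w_k$ gives $\langle Aw_l,w_k\rangle=0$, and consequently $\langle y_{k+1},w_l\rangle=\langle y_k,w_l\rangle=0$. Also $\langle y_{k+1},w_k\rangle=0$ by (3.3). Thus $y_{k+1}$ is orthogonal to $w_0,\dots,w_k$, and so to $y_0,\dots,y_k$. By induction all the $y_k$ are mutually orthogonal, and at most $n$ of them can be nonzero. Q.E.D.

*Theorem 3.1—(n-Step Quadratic Convergence):* Let $f$ be three times continuously differentiable and satisfy (1.1). Let $\{x_i\}$ be generated by (1.2) and (1.3) with $q\ge n$, the steps satisfying (2.1)–(2.3) and (3.1). Then $x_i\to z$, and for every $i\in I_q$,

$$\|x_{i+n}-z\|\le h\,\|x_i-z\|^2,\qquad h=\frac{\kappa\lambda^2+2\kappa^{3/2}L}{\mu}\,(1+2\kappa^2)^{n-1}, \tag{3.7}$$

where $L$ is the constant in (3.2). $\square$

*Proof:* Convergence is Theorem 2.1. The method starts afresh at each $i\in I_q$, and $h$ does not depend on the starting point, so it suffices to treat $i=0$. We may assume that $g_0,\dots,g_n$ are nonzero, since otherwise $x_n=z$. Let

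$$r=\|x_0-z\|,\qquad \eta=(\kappa\lambda^2+2\kappa^{3/2}L)\,r^2.$$

We first show that the gradients obey (3.6) up to an error $\eta$. Put $u_k=-p_k/\|g_k\|^2$. Then $u_0=g_0^*$, and until the next reset (1.2) and (1.3) read $u_{k+1}=u_k+g_{k+1}^*$. Since $q\ge n$,

$$u_k=\sum_{j=0}^k g_j^*,\qquad 0\le k<n. \tag{3.8}$$

Next, apply $P(u_k)=P(p_k)$ to the identity

$$g_{k+1}=g_k+\alpha_kAp_k+\rho(x_{k+1})-\rho(x_k).$$

The term containing $\alpha_k$ disappears, leaving

$$g_{k+1}-P(u_k)g_k=\frac{\langle g_{k+1},p_k\rangle}{\langle p_k,Ap_k\rangle}\,Ap_k+P(u_k)\bigl(\rho(x_{k+1})-\rho(x_k)\bigr).$$

By (2.3) and (3.1), $|\langle g_{k+1},p_k\rangle|\le\|p_k\|\,\|g_k\|^2$. The first term on the right thus has norm at most $\kappa\|g_k\|^2$, which is at most $\kappa\lambda^2r^2$ by (2.5). The second has norm at most $2\kappa^{3/2}Lr^2$, by Lemma 3.1, (3.2), and (2.4). Therefore

$$\|g_{k+1}-P(u_k)g_k\|\le\eta,\qquad 0\le k<n. \tag{3.9}$$

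Now start (3.6) from $y_0=g_0$, let $m\le n$ be the index at which $y_m=0$, and put $e_k=\|g_k-y_k\|$. For $k<m$,

$$g_{k+1}-y_{k+1}=\bigl[g_{k+1}-P(u_k)g_k\bigr]+P(w_k)(g_k-y_k)+\bigl[P(u_k)-P(w_k)\bigr]g_k. \tag{3.10}$$

The first two terms have norms at most $\eta$ and $\sqrt\kappa\,e_k$. For the third, $\langle y_k,w_k\rangle=1$ implies $1/\|w_k\|\le\|y_k\|$. Use (3.5), and apply (3.4) to each term of $u_k-w_k=\sum_{j\le k}(g_j^*-y_j^*)$. This gives

$$\bigl\|[P(u_k)-P(w_k)]g_k\bigr\|\le\kappa\sum_{j=0}^k\frac{\|g_k\|}{\|g_j\|}\,\frac{\|y_k\|}{\|y_j\|}\,e_j\le\kappa^2\sum_{j=0}^ke_j, \tag{3.11}$$

because both ratios are at most $\sqrt\kappa$, by (2.4) and Lemma 3.1 respectively. Hence

$$e_0=0,\qquad e_{k+1}\le\eta+2\kappa^2\sum_{j=0}^ke_j,\qquad 0\le k<m. \tag{3.12}$$

The right-hand side equals $\eta$ at $k=0$ and grows by a factor of at most $1+2\kappa^2$ at each step. Since $y_m=0$ and $m\le n$, we conclude from (2.5) that

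$$\mu\|x_n-z\|\le\|g_m\|=e_m\le(1+2\kappa^2)^{n-1}\eta.$$

This is (3.7). Q.E.D.

## IV. Conclusion

The theorem of Kawamura and Volz has been reduced, under its original hypotheses, to the recurrence (3.12). Their estimate is stated for sufficiently large $i\in I_q$, whereas (3.7) holds from the first cycle, with a constant independent of $x_0$, $q$, and $c$. The argument needs no bounds on $\alpha_i$, $\beta_i$, or $\|p_i\|/\|g_i\|$, and no uniform descent condition. The main obstacle in such comparisons is that an intermediate gradient may be very small and appear in a denominator. In (3.11) each such denominator is offset by a later gradient of the same sequence.

The proof of (3.7) also uses less than was assumed. Third derivatives enter only through (3.2), so a Lipschitz condition on the Hessian at the single point $z$, as in [9], would do instead. The line search enters only through $p_i\ne0$, $f(x_{i+1})\le f(x_i)$, and $|\langle g_{i+1},p_i\rangle|\le\|p_i\|\,\|g_i\|^2$.

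Two limitations remain. The constant $h$ grows exponentially with $n$ and is not claimed to be sharp. Also, the exact identity (3.8) depends on the Fletcher–Reeves choice of $\beta_i$, so the proof does not replace the analyses of other methods in [1], [8], [9], and [12].

---

¹ The displays (2.6) and (3.3) of [7] omit the absolute value, but the accompanying text and (2.7) of that paper include it. It is necessary: for $f(x)=x^2/2$, $n=q=1$, and $c=1/2$, the constant step $\alpha_i=5/4$ passes the one-sided tests and gives only $x_{i+1}=-x_i/4$.
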